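\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\nm}[1]{\|#1\|}

\begin{document}
\title{Off-Policy Single-Critic Learning Is Complete for Constrained Robust Exponential Stabilization of Known Regular Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies off-policy learning with a single critic for a known control-affine system with input saturation, state constraints, and unmatched disturbances that vanish at the origin. The plant is assumed locally Lipschitz and of linear growth, and the plant and cost are assumed regular at the origin. We modify the framework of Li, Liu, Zhou, Buss and Liu by using a minimax cost with a nonintegrable state penalty, and a critic that is the minimum of finitely many weighted activation functions. Suppose that some causal controller achieves constrained robust exponential stabilization from a compact neighborhood $K$ of the origin. We prove that the learning controller then does so too, provided that its cost cap is large enough, its buffer is fine enough, and sampling and replay are fast enough. The weights start from zero and stop changing after finitely many steps. The disturbed plant obeys all constraints, also during learning, and converges exponentially to the origin itself. Its worst-case cost on $K$ is optimal up to a factor that tends to one at an algebraic rate in the critic size. No initial admissible policy, Lyapunov function, excitation, or differentiability of the value function is needed. The bound on the critic size is exponential in the state dimension.
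\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} dynamic programming (ADP) builds a feedback law from a critic that is trained to satisfy a Hamilton--Jacobi equation. A physical plant places several demands on this procedure at once. Its actuators saturate, its state must stay in a safe set, and it is disturbed. These demands have to be met by the finite critic that is actually learned, and not only by the exact value function. This raises a question of completeness: if some controller can meet them all, can a single critic learn to meet them? We give a positive answer for exponential stabilization of known plants that satisfy mild regularity conditions.

\subsection{Prior and related works}
\emph{Constrained ADP:}
Our starting point is the work of Li, Liu, Zhou, Buss and Liu \cite{li}. It combines the input penalty of \cite{abu}, the pseudo control of \cite{lin}, logarithmic state penalties, and experience replay. Its Theorem~1 is a sufficient condition for the exact optimal policy of an auxiliary system to be safe and robustly stabilizing. The condition requires the state cost to exceed a positive constant, so it cannot hold near the origin. Its Theorem~3 concerns the learned policy. Under a rank condition and for a smooth value function, it asserts stability of the auxiliary system and ultimate boundedness of the weight error. It makes no claim about state constraints, cost, or the disturbed plant.

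Other ADP schemes obtain asymptotic stability from a robustifying term \cite{vam}, and safety from a safeguarding controller or from barrier variables \cite{cohen,sath,shang}. Some start from a known Lyapunov function \cite{gohrt}, or from an inverse-optimal cost and a predictive-control initialization \cite{vu}. These schemes use smooth critics, and their hypotheses go beyond solvability of the control problem.

\emph{Nonsmooth value functions:}
Zubov-type equations characterize stabilizable sets for differential games \cite{serea}; see also \cite{gong}. Meng and Liu \cite{meng} characterize safe stabilization of undisturbed systems under a compatibility assumption. Sample-and-hold feedback can be built from a nonsmooth control Lyapunov function \cite{clss}, with a cost bound \cite{lai}. In these results the exact function is taken as given, and the sample-and-hold theorems give practical stability for a fixed sampling period.

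\emph{Complete finite algorithms:}
The closest completeness theorem that we know is due to Reissig and Rungger \cite{rr}; see also \cite{gj,liliu}. Their finite abstractions give near-optimal minimax controllers under hard constraints, for very general discrete-time plants. The process must, however, be stopped at a finite time, for example on reaching a target set. Convergence to an equilibrium and the infinite-horizon cost of a continuous-time plant are not covered.

\emph{Ideas used here:}
Nonintegrable boundary penalties are used in \cite{meng}. Minima or maxima of smooth functions appear in max-plus methods \cite{fm}, patchy feedback \cite{ab}, and semiconcave approximation \cite{kv}. Raising values until no local inequality fails is the principle behind real-time search \cite{korf}, progress measures for games \cite{brim}, and the method of supporting paraboloids \cite{cko}. Our proofs also use inf-convolution as in \cite{clss}, a perturbed minimization in the manner of \cite{bp}, and standard dynamic programming arguments \cite{bcd}.

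\subsection{Contribution}
Under Assumptions~\ref{a1}--\ref{a2}, we strengthen each of the three theorems of \cite{li}. First, Theorem~\ref{t1} replaces the sufficient condition by one that is necessary and sufficient for constrained robust exponential stabilization. Second, Theorem~\ref{t2} gives a weight update law that terminates on every finite buffer, with no rank condition, at the least weight vector compatible with the data. Third, our main result, Theorem~\ref{t3}, shows that a sufficiently large critic with sufficiently fast sampling and replay succeeds whenever the problem is solvable. It guarantees safety at all times, exponential convergence, and a relative cost bound for the original plant. We know of no earlier result that derives these properties from solvability with a finite critic, finitely many data, and a fixed sampling period.

Our theorems concern a modified scheme, and Section~\ref{s4} shows why the scheme of \cite{li} has to be modified. As in \cite{li}, the model is known. The results are theoretical, and we do not claim computational efficiency.

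Section~\ref{s2} states the two control problems and their equivalence. Section~\ref{s3} presents the critic, the update law, and the main theorem. Section~\ref{s4} contains examples, and Section~\ref{s5} concludes. The longer proofs are in the appendices.

\emph{Notations:}
$\nm{\cdot}$ is the Euclidean norm, $\mathbb{B}_\rho$ is the closed ball of radius $\rho$ about the origin, and $\mathbb{N}=\{0,1,\dots\}$. Vector inequalities are componentwise. For $x,y\ne0$ let
\[
\theta(x)=x/\nm{x},\qquad \iota(x)=(\nm{x},\theta(x))\in\R^{n+1},\qquad \varrho(x,y)=\nm{\iota(x)-\iota(y)} .
\]
The polar distance $\varrho$ satisfies
\begin{equation}\label{metric}
\nm{x-y}\le(1+\nm{x})\varrho(x,y),\qquad \varrho(x,y)\le(2+\nm{x})\nm{x-y}/\nm{x}.
\end{equation}
The letter $C$ denotes positive constants that may change from line to line. They may depend on the plant, the cost, and the compact sets and cost levels under discussion. They never depend on the state, the disturbance, the buffer, or the tuning parameters $\lambda,\tau,\gamma$ introduced below. The same applies to $O(\cdot)$.

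\section{Problem formulation}\label{s2}
\subsection{The constrained robust stabilization problem}
The plant is $\dot x=f(x)+g(x)u+k(x)d$, with $x\in\R^n$, $u\in\mathbb{U}=[-\beta,\beta]^m$ and $\nm{d}\le d_M(x)$. The functions $f,g,k,d_M$ are known. We write the plant as
\begin{equation}\label{sys}
\dot x=F(x,u,w):=f(x)+g(x)u+d_M(x)k(x)w,\qquad \nm{w}\le1,
\end{equation}
and call any measurable signal $w$ with $\nm{w(t)}\le1$ a disturbance. This includes the state-dependent disturbances of \cite{li}. The safe set $\X$ is any open set containing the origin. It need not be convex or bounded. State performance is measured by a function $\cL_0:\X\to\R$.

\begin{assumption}\label{a1}
The functions $f,g,k$ and $d_M\ge0$ are locally Lipschitz on $\R^n$, and $\cL_0$ is locally Lipschitz on $\X$. The functions $f,d_M,\cL_0$ vanish at the origin. There are $c_F,q>0$ such that $\nm{F(x,u,w)}\le c_F(1+\nm{x})$ and $\cL_0(x)\ge q\nm{x}^2$.
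\end{assumption}

\begin{assumption}\label{a2}
For every compact $\Omega\subset\X$, the functions $f(x)/\nm{x}$, $d_M(x)/\nm{x}$ and $\cL_0(x)/\nm{x}^2$ are Lipschitz with respect to $\varrho$ on $\Omega\setminus\{0\}$.
\end{assumption}

Given Assumption~\ref{a1}, Assumption~\ref{a2} restricts the data only near the origin. By Taylor's formula, it holds if near the origin $f$ is $C^2$, $\cL_0$ is $C^3$, and $d_M$ is the norm of a $C^2$ map, such as $d_M(x)=c\nm{x}$.

A \emph{strategy} is a map $\pi$ from disturbances to measurable $\mathbb{U}$-valued inputs with the following property: if $w=w'$ a.e.\ on $[0,t]$, then $\pi[w]=\pi[w']$ a.e.\ on $[0,t]$. Every well-posed causal controller defines a strategy at each initial state. The controller may be dynamic or discontinuous, and it may even measure the disturbance.

\begin{problem}[CRSP]\label{p1}
Let $K\subset\X$ be a compact set with the origin in its interior. Find a compact $\Omega\subset\X$, constants $c,\eta>0$, and a strategy for each $x(0)\in K$, such that for every disturbance
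\[
x(t)\in\Omega,\qquad \nm{x(t)}+\nm{u(t)}\le ce^{-\eta t}\nm{x(0)}\qquad(t\ge0).
\]
\end{problem}

\subsection{Transformation to a minimax optimal control problem}
Fix $R=\operatorname{diag}(R_1,\dots,R_m)\succ0$ and any $\varsigma>0$. Let $\delta(x)=\min\{1,\operatorname{dist}(x,\R^n\setminus\X)\}$. The input and state penalty functions are
\begin{equation}\label{pen}
\cW(u)=\sum_{j=1}^m2\beta R_j\int_0^{u_j}\tanh^{-1}(s/\beta)\,ds,\qquad
\cL(x)=\cL_0(x)+\varsigma\frac{\nm{x}^2}{\delta(x)},
\end{equation}
with $\cL=\infty$ outside $\X$. The utility function is $r(x,u)=\cL(x)+\cW(u)$.

\begin{problem}[Minimax OCP]\label{p2}
For the plant \eqref{sys} with $x(0)=x$, find strategies that approach the value
\[
V^*(x)=\inf_\pi\sup_w\int_0^\infty r(x(t),\pi[w](t))\,dt\in[0,\infty].
\]
\end{problem}

\subsection{Mechanism of the penalty functions}
The $j$-th summand of $\cW$ is $\beta^2R_j$ times a power series in $(u_j/\beta)^2$. Its coefficients are nonnegative, the first is $1$, and their sum is $2\log2<2$. Hence
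\begin{equation}\label{Wb}
u^\top Ru\le\cW(u)\le(1+\nm{u}^2/\beta^2)\,u^\top Ru\qquad(u\in\mathbb{U}).
\end{equation}
Under Assumption~\ref{a2}, $\cL(x)/\nm{x}^2$ is bounded and $\varrho$-Lipschitz on compact subsets of $\X$, with the origin removed. On such subsets, \eqref{metric} then gives
\begin{equation}\label{Lb}
|\cL(x)-\cL(y)|\le C(\nm{x}+\nm{y})\nm{x-y}.
\end{equation}

The state penalty turns a cost bound into an explicit safety margin. Let $\delta_0=\delta(0)/2$. For $\ell\ge0$ put $b_\ell=(1+4c_F\ell/q)^{1/2}$ and
\[
\Omega_\ell=\Big\{x:\ \nm{x}\le b_\ell,\quad \delta(x)\ge\delta_0\exp\Big(-\frac{c_F(1+b_\ell)\ell}{\varsigma\delta_0^2}\Big)\Big\}.
\]
Each $\Omega_\ell$ is a compact neighborhood of the origin in $\X$. It lies in the interior of $\Omega_{\ell'}$ when $\ell'>\ell$.

\begin{lemma}\label{l1}
Let Assumption~\ref{a1} hold.
\begin{enumerate}
\item[(a)] If a trajectory visits $\Omega_\ell$ during a time interval on which its cost is at most $\ell'$, then it lies in $\Omega_{\ell+\ell'}$ throughout that interval.
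\item[(b)] A trajectory of total cost at most $\ell$ stays in $\Omega_\ell$ and satisfies $\nm{x(t)}^2\le C\int_t^\infty r$, where $C$ depends on $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Almost everywhere, $|\frac{d}{dt}\max\{1,\nm{x}^2\}|\le4c_Fr/q$. This gives $\nm{x}\le b_{\ell+\ell'}$ on the interval. The function $\delta$ is $1$-Lipschitz, so $\delta(x)\le\delta_0$ implies $\nm{x}\ge\delta_0$. Therefore, while $x\in\X$,
\[
\Big|\frac{d}{dt}\max\Big\{0,\log\frac{\delta_0}{\delta(x)}\Big\}\Big|\le\frac{c_F(1+b_{\ell+\ell'})}{\varsigma\delta_0^2}\,r .
\]
Integrating from the time of the visit shows that $\delta$ cannot reach zero, and proves (a).

Finite total cost implies $\liminf_{t\to\infty}\nm{x(t)}=0$. So the trajectory visits $\Omega_0$, and (a) applies. On $\Omega_\ell$ we have $|\frac{d}{dt}\nm{x}^2|\le C\nm{x}(\nm{x}+\nm{u})\le Cr$ by \eqref{Wb}. Integrating from $t$ to times at which $\nm{x}\to0$ proves (b).
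\end{proof}

\subsection{Hamilton--Jacobi--Isaacs inequality for the OCP}
The Hamiltonian is
\begin{equation}\label{H}
\begin{aligned}
H(x,p)&=\min_{u\in\mathbb{U}}\max_{\nm{w}\le1}\big[p^\top F(x,u,w)+r(x,u)\big]\\
&=p^\top f(x)+d_M(x)\nm{k(x)^\top p}+\cL(x)-2\beta^2\sum_{j=1}^mR_j\log\cosh\frac{(g(x)^\top p)_j}{2\beta R_j}.
\end{aligned}
\end{equation}
The minimum is attained at
\[
u^\sharp(x,p)=-\beta\tanh\Big(\frac1{2\beta}R^{-1}g(x)^\top p\Big).
\]
We do not assume that $V^*$ is differentiable. We use only the following standard one-sided property \cite{bcd}.

\begin{lemma}\label{l2}
Let Assumption~\ref{a1} hold and $V^*(y)<\infty$. If $\psi$ is $C^1$ near $y$ and $V^*-\psi$ has a local minimum at $y$, then $H(y,\nabla\psi(y))\le0$.
\end{lemma}
\begin{proof}
Let $p=\nabla\psi(y)$, and choose $\nm{w_0}\le1$ with $p^\top k(y)w_0=\nm{k(y)^\top p}$. For small $t>0$, take a strategy of worst-case cost at most $V^*(y)+t^2$ and play $w_0$ on $[0,t]$. The continuation is a strategy at $x(t)$, so $\int_0^tr+V^*(x(t))\le V^*(y)+t^2$. By local minimality, $\int_0^t(r+\nabla\psi^\top F)\le t^2$. The integrand is at least $H(y,p)-o(1)$ as $t\to0$, uniformly in the input. Divide by $t$ and let $t\to0$.
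\end{proof}

\subsection{Equivalence of Problems \ref{p1} and \ref{p2}}
\begin{theorem}\label{t1}
Let Assumptions~\ref{a1}--\ref{a2} hold, and let $K\subset\X$ be compact with the origin in its interior. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Problem~\ref{p1} is solvable on $K$.
\item[(b)] There is $c_0>0$ such that
\begin{equation}\label{growth}
V^*(x)\le c_0\nm{x}^2\qquad(x\in K).
\end{equation}
\item[(c)] Problem~\ref{p1} is solved on $K$ by the sampled policy \eqref{policy} of a finite critic \eqref{critic} with constant weights.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

\begin{remark}
The added penalty costs arbitrarily little at each state. Let $V^0(x)$ be the optimal worst-case cost for $\cL_0+\cW$ among strategies that keep the state in some compact subset of $\X$. Lemma~\ref{l1} gives $V^*\ge V^0$. If a strategy keeps $\delta\ge\delta_1$, the penalty multiplies its cost by at most $1+\varsigma/(q\delta_1)$. Hence $V^*(x)\downarrow V^0(x)$ as $\varsigma\downarrow0$.
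\end{remark}

\section{Approximate solutions to the minimax OCP}\label{s3}
\subsection{Value function approximation by a minimum}
The design uses a cost cap $M>0$ and a resolution $\lambda\ge1$. Put $\Lambda=\Omega_{2M}\setminus\{0\}$. The rank condition of \cite{li} is replaced by a covering condition, which the designer can always meet (Section~\ref{s3c}).

\begin{assumption}\label{a3}
The offline buffer $\mathfrak{B}=\{z_1,\dots,z_N\}\subset\Lambda$ contains a point within $\varrho$-distance $\lambda^{-5}$ of each point of $\Lambda$.
\end{assumption}

The critic has one unit for each stored state:
\begin{equation}\label{critic}
V_W(x)=\min_{1\le i\le N}W_i\phi_i(x),\qquad \phi_i(x)=\nm{x}^2e^{\lambda\varrho(x,z_i)^2},\quad \phi_i(0)=0 .
\end{equation}
The punctured set $\Lambda$ is totally bounded for $\varrho$. This is why finitely many units and data can control the relative error all the way to the origin.

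Let $i(x)$ be the smallest index attaining the minimum in \eqref{critic}. The policy is $\hat u_W(x)=u^\sharp(x,W_{i(x)}\nabla\phi_{i(x)}(x))$, with $\hat u_W(0)=0$. It is applied with the current weights $\hat W$ and a sampling period $\tau>0$:
\begin{equation}\label{policy}
u(t)=\hat u_{\hat W(j\tau)}(x(j\tau)),\qquad j\tau\le t<(j+1)\tau,\quad j\in\mathbb{N}.
\end{equation}
Closed-loop solutions therefore exist for all time and are unique.

\subsection{Monotone off-policy weight update law}
Let $\Delta=\lambda^{-3}$.

\begin{definition}\label{d1}
Unit $i$ is \emph{in error} at $x\in\Lambda$ for the weights $W$ if both of the following hold:
\begin{align}
W_i\phi_i(x)&\le(1+\Delta)\min\{V_W(x),M\},\label{gate}\\
H(x,W_i\nabla\phi_i(x))&>-\nm{x}^2/\lambda.\label{viol}
\end{align}
The vector $W$ is \emph{error-free} on a set if no unit is in error at any of its points.
\end{definition}

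Condition \eqref{gate} says that the unit is nearly active and not much above the cap. Condition \eqref{viol} says that it fails a strict Isaacs inequality.

Learning starts from $\hat W=0$, which corresponds to $u=0$. Replay steps occur at the times $l/\gamma$, $l=1,2,\dots$, where $\gamma>0$ is the replay rate. Step $l$ uses a finite set $\mathfrak{S}_l$ with $\mathfrak{B}\subseteq\mathfrak{S}_l\subset\Lambda$, so arbitrary online data may be added to the buffer. If $\hat W$ is error-free on $\mathfrak{B}$, it is frozen permanently. Otherwise,
\begin{equation}\label{law}
\hat W_i\leftarrow\hat W_i+\Delta\quad\text{for every unit $i$ that is in error at some point of }\mathfrak{S}_l .
\end{equation}

In general $H$ is neither convex nor concave in $p$. The law converges nevertheless, for an order-theoretic reason.

\begin{theorem}\label{t2}
The following statements hold for any activation functions that are positive and differentiable on $\Lambda$.
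\begin{enumerate}
\item[(a)] Apply \eqref{law}, from $\hat W=0$, to any sequence of data sets. If $W^\circ\in(\Delta\mathbb{N})^N$ is error-free on all of them, then $\hat W\le W^\circ$ at all times, and at most $\sum_iW_i^\circ/\Delta$ steps change $\hat W$.
\item[(b)] If $\mathfrak{S}_l=\mathfrak{B}$ for all $l$, where $\mathfrak{B}\subset\Lambda$ is any finite set, then the law terminates. It stops at the least vector in $(\Delta\mathbb{N})^N$ that is error-free on $\mathfrak{B}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\hat W\le W^\circ$, and that unit $i$ is in error for $\hat W$ at a data point $x$. We have $V_{\hat W}(x)\le V_{W^\circ}(x)$, and \eqref{viol} involves only the $i$-th weight. So if $\hat W_i=W_i^\circ$, unit $i$ would also be in error for $W^\circ$. Hence $\hat W_i\le W_i^\circ-\Delta$, and the update preserves $\hat W\le W^\circ$. Each change increases $\sum_i\hat W_i$ by at least $\Delta$. This proves (a).

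On a finite buffer, \eqref{gate} fails everywhere once all weights are large enough, so an error-free vector exists in $(\Delta\mathbb{N})^N$. By (a) the law terminates. The final vector is error-free, and by (a) it lies below every other such vector.
\end{proof}

We now state the main result. Its hypothesis \eqref{growth} holds exactly when Problem~\ref{p1} is solvable, so it cannot be weakened.

\begin{theorem}\label{t3}
Let Assumptions~\ref{a1}--\ref{a2} hold. Let $K\subset\X$ be compact with the origin in its interior, suppose \eqref{growth}, and fix $M>\sup_KV^*$. Then there are $\lambda_0,C,\eta,\sigma>0$ with the following property. Take any $\lambda\ge\lambda_0$, any buffer satisfying Assumption~\ref{a3}, and
\[
0<\tau\le\lambda^{-6},\qquad\gamma\ge N\lambda^7 .
\]
For every $x(0)\in K$ and every disturbance, the plant \eqref{sys} under \eqref{policy} and \eqref{law} satisfies:
\begin{enumerate}
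\item[(i)] The weights are frozen after at most $CN\lambda^3$ replay steps. The final critic obeys $V^*\le V_{\hat W}\le(1+C\lambda^{-\sigma})V^*$ on $K$.
\item[(ii)] For all $t\ge0$, $x(t)\in\Omega_{2M}\subset\X$ and $|u_j(t)|<\beta$, $j=1,\dots,m$.
\item[(iii)] For all $t\ge0$, $\nm{x(t)}\le Ce^{-\eta t}\nm{x(0)}$ and $\nm{u(t)}\le C\lambda e^{-\eta t}\nm{x(0)}$.
\item[(iv)] The total cost, including the learning phase, obeys
\[
\int_0^\infty r(x,u)\,dt\le(1+C\lambda^{-\sigma})V^*(x(0)).
\]
\end{enumerate}
If the replay is completed before the plant is started, the same conclusions hold for every $\gamma>0$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

\begin{remark}
Safety during learning comes from two facts. The monotone law never overshoots, so $\nm{\hat u_{\hat W}(x)}\le C\lambda\nm{x}$ on $\Lambda$ at all times. The rate $\gamma$ then makes learning finish before the state has moved far. Some lower bound on $\gamma$ is unavoidable, because $u=0$ until the first update. The threshold $\lambda_0$ is not computed explicitly, and the powers of $\lambda$ have not been optimized.
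\end{remark}

If exponential stabilization is impossible, or if Assumption~\ref{a2} fails, we can still guarantee safety and an arbitrarily small ultimate bound.

\begin{corollary}\label{c1}
Let Assumption~\ref{a1} hold, and let $K$ be as in Problem~\ref{p1}. Suppose that $V^*$ is bounded on $K$ and that $V^*(x)\to0$ as $x\to0$. For every $\bar b>0$, the law \eqref{law}, run offline on a suitable auxiliary system, yields a finite critic and a sampled policy with the following property. All trajectories of \eqref{sys} from $K$ stay in a common compact subset of $\X$, and they stay in $\mathbb{B}_{\bar b}$ after a common finite time.
\end{corollary}
\begin{proof}
The proof is given in Appendix~\ref{appC}.
\end{proof}

\subsection{Offline and online experience buffers}\label{s3c}
\subsubsection{Offline buffer}
Start with an empty buffer. As long as some point of $\Lambda$ has $\varrho$-distance greater than $\lambda^{-5}$ from all stored points, store it. The set $\iota(\Lambda)$ lies in the $n$-dimensional cylinder $[0,b_{2M}]\times S^{n-1}$. A volume count shows that the procedure stops with $N\le C\lambda^{5n}$, and Assumption~\ref{a3} then holds. The relative error in Theorem~\ref{t3} is thus $O(N^{-\sigma/(5n)})$. For a fixed problem, the numbers of units, data, and replay steps are polynomial in the inverse of the desired accuracy.

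\subsubsection{Online data only}
One may also keep the activation functions but learn only from visited states. Run the plant in episodes of arbitrary finite length, with arbitrary initial states in $K$ and arbitrary disturbances. Start from $\hat W=0$, carry the weights over between episodes, and never freeze them. At each sampling instant, apply \eqref{law} to the current state alone, provided that it lies in $\Lambda$.

\begin{corollary}\label{c2}
Assume the hypotheses of Theorem~\ref{t3}, except the one on $\gamma$. In all but at most $CN\lambda^3$ episodes, the state stays in $\Omega_{2M}$ and the cost of the episode is at most $(1+C\lambda^{-\sigma})V^*(x(0))$.
\end{corollary}

The proof is at the end of Appendix~\ref{appB}. No richness condition is placed on the visited states. The exceptional episodes carry no safety guarantee.

\section{Examples}\label{s4}
The following analytical examples explain our changes to the scheme of \cite{li}. In each of them $d_M=0$.

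\subsection{Example 1: A logarithmic penalty does not enforce safety}
Let $\dot x_1=-x_1+x_2$, $\dot x_2=-x_2$, and $\X=\{|x_1|<1\}$. From $x(0)=(0,e)$ we have $x_1(t)=te^{1-t}$, which reaches $\partial\X$ at $t=1$. Since $1-x_1(t)\sim(t-1)^2/2$, the integral of $\nm{x}^2-\log(1-x_1^2)$ over $[0,\infty)$ is finite. So with the logarithmic penalty of \cite{li}, finite cost does not imply $x(t)\in\X$. With \eqref{pen} it does, by Lemma~\ref{l1}.

\subsection{Example 2: A rank condition does not select the stabilizing solution}
Let $\dot x=x+u$, $\X=\R$, $\beta=R=1$, and $\cL(x)=x^2$. The equation $H=0$ reads $xp+x^2-2\log\cosh(p/2)=0$. Put $p=cx$ and divide by $x^2$. The resulting equation is analytic, and at $x=0$ it has the simple roots $c=2\pm2\sqrt2$. By the implicit function theorem, the negative root gives a smooth local solution $V_-$. Its closed loop is $\dot x=\sqrt2\,x+O(x^2)$, which is unstable.

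A linear critic that represents $V_-$ has zero Bellman error on all local data generated by its own policy. It is therefore an equilibrium of the gradient law of \cite{li} on such data, whatever the rank of the buffer. In contrast, Theorem~\ref{t3} applies to $K=[-b,b]$ for every $0<b<1$.

\subsection{Example 3: A solvable CRSP that defeats continuous controllers}
Let $x,u\in\R^2$, $x^\dagger=(3,0)$, and $\X=\{\nm{x}<10\}$, and consider
\[
\dot x=\min\{1,\nm{x-x^\dagger}\}\,u .
\]
Let $K$ be the union of $\mathbb{B}_1$ and the unit circle about $x^\dagger$. Problem~\ref{p1} is solvable: from the circle, first travel along it to $(2,0)$; from there, and from $\mathbb{B}_1$, use $u=-\beta x/2$. So Theorem~\ref{t3} applies, with $\cL_0=\nm{x}^2$.

No trajectory from $K$ can meet $x^\dagger$, by uniqueness of solutions. Suppose that a controller produces trajectories that are continuous in $(t,x(0))$, and that it brings all of $K$ into $\mathbb{B}_2$ at a common time. It would then contract the circle within $\R^2\setminus\{x^\dagger\}$, which is impossible. This rules out every smooth critic with a locally Lipschitz continuous-time policy and weight equation, started from fixed weights. Such a scheme cannot even achieve the uniform ultimate bound $2$.

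\section{Conclusion}\label{s5}
For known plants satisfying Assumptions~\ref{a1}--\ref{a2}, constrained robust exponential stabilization from a compact neighborhood of the origin is possible exactly when a finite single critic can learn it. With a fine enough buffer and fast enough sampling and replay, the learning controller is safe at all times and near-optimal in the worst case. The minimum structure makes the weight update monotone, and the polar activation functions remove the residual set around the origin. Reducing the critic size and treating unknown dynamics remain open.

\appendices
\section{Proof of Theorem \ref{t1}}\label{appA}
Assume (a). By \eqref{Wb} and \eqref{Lb}, $r(x,u)\le C(\nm{x}^2+\nm{u}^2)$ on $\Omega\times\mathbb{U}$. Integrating the exponential bound in Problem~\ref{p1} gives (b).

Assume (b). Then (c) follows from Theorem~\ref{t3}, with the replay completed in advance. The proof of Theorem~\ref{t3} does not use Theorem~\ref{t1}.

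Finally, a sampled policy defines a strategy at each initial state, so (c) implies (a). \hfill$\square$

\section{Proof of Theorem \ref{t3}}\label{appB}
Parts A and B give estimates that are uniform up to the origin. Part C constructs a near-optimal error-free weight vector, which bounds the learned weights by Theorem~\ref{t2}. Parts D and E analyze the closed loop. Fix $r_0>0$ with $\mathbb{B}_{r_0}\subset K$.

\subsection{Regularity of the value function}
Let $\bar V(x)=V^*(x)/\nm{x}^2$.

\begin{lemma}\label{l3}
There are $\alpha\in(0,1]$ and $\varrho_0>0$ such that $\bar V(y)\le\bar V(x)+C\varrho(x,y)^\alpha$ whenever $x,y\ne0$, $V^*(x)\le2M$, and $\varrho(x,y)\le\varrho_0$.
\end{lemma}
\begin{proof}
Assume $y\ne x$, and put $\omega=\varrho(x,y)^{1/4}$ and $s=\nm{x}\le b_{2M}$. Note that $\bar V(x)\le\max\{c_0,2M/r_0^2\}$. A number $\zeta\in(0,1)$ is chosen below, and no constant depends on it.

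\emph{Step 1: A reference trajectory and a stopping time.}
Take a strategy at $x$ of worst-case cost at most $(\bar V(x)+\zeta)s^2$. Fix a disturbance $w$, and let $u$ and $X$ be the resulting input and trajectory. Put $\xi=X/s$ and $\nu=u/s$. By Lemma~\ref{l1} and \eqref{Wb}, $X$ stays in a fixed compact subset of $\X$, and
\begin{equation}\label{ref}
\sup_t\nm{\xi(t)}\le C,\qquad\int_0^\infty\big(\nm{\nu}^2+\cW(u)/s^2\big)\,dt\le C.
\end{equation}
The remaining budget $B(t)=(\bar V(x)+2\zeta)s^2-\int_0^tr(X,u)$ lies in $[\zeta s^2,Cs^2]$. Fix a constant $c_1\ge2c_0$ so large that $B\le c_1r_0^2/4$ always holds. Let $T$ be the first time at which $c_1\nm{X(t)}^2\le B(t)$. Before $T$ we have $\dot B\le-q\nm{X}^2\le-(q/c_1)B$. Therefore
\begin{equation}\label{stop}
T\le\frac{c_1}{q}\log\frac C\zeta,\qquad\nm{X(T)}\le\frac{r_0}2,\qquad
\frac1{s^2}\int_0^Tr(X,u)+c_1\nm{\xi(T)}^2\le\bar V(x)+2\zeta .
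\end{equation}

\emph{Step 2: An input for $y$.}
There are two cases.
\begin{itemize}
\item If $s\ge\omega^2$, let $s'=s$ and $\nu'=\nu$.
\item If $s<\omega^2$, let $s'=\nm{y}\le2\omega^2$. Let $\nu'(t)=\nu(t)$ if $\nm{\nu(t)}\le1/\omega$, and $\nu'(t)=0$ otherwise.
\end{itemize}
Put $u'=s'\nu'$. In the second case $\nm{u'}\le2\omega$, so $u'$ is admissible when $\varrho_0$ is small. Let $Y$ be the trajectory from $y$ under $(u',w)$, and put $\xi'=Y/s'$. In both cases, \eqref{metric}, \eqref{Wb} and \eqref{ref} give
\begin{equation}\label{imit}
\nm{\xi(0)-\xi'(0)}\le C\omega,\qquad\int_0^\infty\nm{\nu-\nu'}\le C\omega,\qquad
\frac{\cW(u')}{s'^2}\le(1+C\omega)\frac{\cW(u)}{s^2},\qquad\frac{s'}{\nm{y}}\le1+C\omega .
\end{equation}

There is a constant $e_0\in(0,1]$ such that $Y$ lies in a fixed compact subset of $\X$ as long as $\nm{\xi-\xi'}\le e_0$. During that time,
\begin{equation}\label{diff}
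\nm{\dot\xi-\dot\xi'}\le C\big(\nm{\xi-\xi'}+\nm{\nu-\nu'}+\omega\big),\qquad
\Big|\frac{\cL(X)}{s^2}-\frac{\cL(Y)}{s'^2}\Big|\le C\big(\nm{\xi-\xi'}+\omega\big).
\end{equation}
In the first case, \eqref{diff} follows from the Lipschitz continuity of $F$ in $x$ and from \eqref{Lb}. In the second case, $\varrho(s\xi,s'\xi)\le C\omega^2$ when $\xi\ne0$. By Assumption~\ref{a2}, replacing $s$ by $s'$ in $f(s\xi)/s$, $(d_Mk)(s\xi)/s$ and $\cL(s\xi)/s^2$ changes each by $O(\omega^2)$. Replacing $\xi$ by $\xi'$ afterwards changes each by $O(\nm{\xi-\xi'})$. Finally, $\nm{(g(X)-g(Y))\nu'}\le C\omega^2/\omega$. This proves \eqref{diff}.

\emph{Step 3: Comparison of the costs.}
By Gronwall's inequality and the bound on $T$, there is a constant $c_2>0$ such that
\[
(1+T)\big(\omega+\nm{\xi(t)-\xi'(t)}\big)\le C\omega\zeta^{-c_2}
\]
for $t\le T$, as long as \eqref{diff} is valid. Choose $\zeta=\omega^{1/(1+c_2)}$, so that the right side equals $C\zeta$. For small $\varrho_0$ this is less than $e_0$, and the estimate holds on all of $[0,T]$. For small $\varrho_0$ we also have $\nm{Y(T)}\le r_0$.

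From time $T$ on, use a strategy at $Y(T)$ of worst-case cost at most $c_1\nm{Y(T)}^2$. One exists by \eqref{growth}; if $Y(T)=0$, take the zero input. The input $u'$ on $[0,t]$ and the event $\{T\le t\}$ depend only on $w$ on $[0,t]$. We have therefore defined a strategy at $y$. By \eqref{ref}--\eqref{diff}, its cost is at most $s'^2(\bar V(x)+C\zeta)$ for every $w$. Dividing by $\nm{y}^2$ proves the lemma with $\alpha=1/(4+4c_2)$.
\end{proof}

Define
\[
\tilde V=\min\{V^*,2M\},\qquad G(x)=\log\big(\tilde V(x)/\nm{x}^2\big).
\]
On every bounded subset of $\R^n\setminus\{0\}$,
\begin{equation}\label{G}
|G(x)|\le C,\qquad|G(x)-G(y)|\le C\varrho(x,y)^\alpha .
\end{equation}
Indeed, the upper bound on $G$ follows from \eqref{growth}, and the lower bound from Lemma~\ref{l1}(b). It then suffices to bound $G(y)-G(x)$ from above for small $\varrho(x,y)$. If $V^*(x)\le2M$, use Lemma~\ref{l3}. Otherwise $\nm{x}$ is bounded below, and $G(y)-G(x)\le2\log(\nm{x}/\nm{y})\le C\varrho(x,y)$.

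In particular $\tilde V$ is continuous, so $\{V^*<2M\}$ is open in $\R^n$. It is contained in $\Omega_{2M}$ by Lemma~\ref{l1}.

\subsection{Estimates for the Hamiltonian}
Let $\bar H(x,P)=H(x,\nm{x}P)/\nm{x}^2$. Part (a) of the next lemma shows that a slight enlargement of the gradient absorbs small errors, however large the gradient is.

\begin{lemma}\label{l4}
There is $C_H\ge1$ such that the following hold for all $x,y\in\Lambda$ and $P,P'\in\R^n$.
\begin{enumerate}
\item[(a)] Let $\omega=\nm{P-P'}+(1+\nm{P'})\varrho(x,y)$. If $C_H\omega\le\mu\le1$, then
\[
e^{-\mu}\bar H(x,e^\mu P)\le\bar H(y,P')-q\mu/4 .
\]
\item[(b)] With $\Pi=1+\nm{P}+\nm{P'}$,
\[
|\bar H(x,P)-\bar H(y,P')|\le C\big(\Pi\nm{P-P'}+\Pi^3\varrho(x,y)\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Psi(\mu,s,a)=e^{-\mu}s^{-2}\log\cosh(e^\mu sa)$ and $a_j=(g(x)^\top P)_j/(2\beta R_j)$. Define $a_j'$ in the same way from $(y,P')$. By \eqref{H},
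\begin{equation}\label{Hs}
e^{-\mu}\bar H(x,e^\mu P)=\frac{P^\top f(x)+d_M(x)\nm{k(x)^\top P}}{\nm{x}}+e^{-\mu}\frac{\cL(x)}{\nm{x}^2}-2\beta^2\sum_jR_j\Psi(\mu,\nm{x},a_j).
\end{equation}
Write $t=e^\mu sa$ and $\kappa=|\tanh t|/s$. We use two elementary inequalities:
\[
t\tanh t-\log\cosh t\ge\tfrac12\tanh^2t,\qquad|t\tanh t-2\log\cosh t|\le C|t|\tanh^2t .
\]
The first follows by comparing derivatives for $t\ge0$. For the second, the quotient of the left side by $|t|\tanh^2t$ is continuous for $t\ne0$, and it tends to $0$ at zero and to $1$ at infinity. For $0\le\mu\le1$, differentiation now gives
\begin{equation}\label{der}
\partial_\mu\Psi\ge\kappa^2/6,\qquad|\partial_a\Psi|=\kappa,\qquad|\partial_s\Psi|\le C|a|\kappa^2 .
\end{equation}

(a) We have $\omega\le1$ and $|a_j-a_j'|\le C\omega$. On the segment from $(0,\nm{y},a_j')$ to $(\mu,\nm{x},a_j)$ we also have $|a|\,|\nm{x}-\nm{y}|\le C\omega$. By \eqref{der}, the derivative of $\Psi$ along this segment is at least $\mu\kappa^2/6-C\omega(\kappa+\kappa^2)$. Since $\kappa\le1+\kappa^2$, this is at least $-C\omega$ when $C_H$ is large. So the last term of \eqref{Hs}, with its sign, exceeds its counterpart in $\bar H(y,P')$ by at most $C\omega$.

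The same holds for the first term, by Assumption~\ref{a2}. Since $1-e^{-\mu}\ge\mu/2$, the middle term is at most $\cL(y)/\nm{y}^2+C\omega-q\mu/2$. Adding the three bounds and enlarging $C_H$ proves (a).

(b) Take $\mu=0$ in \eqref{Hs} and \eqref{der}. Along the segment $\kappa\le|a|\le C\Pi$, and $|a_j-a_j'|\le C(\nm{P-P'}+\Pi\varrho(x,y))$. The claim follows.
\end{proof}

\subsection{A near-optimal error-free weight vector}
Put $\varepsilon=\lambda^{-\alpha/2}$. From now on $\lambda$ is sufficiently large. The matrix
\[
D(x)=\nm{x}\,\frac{\partial\iota}{\partial x}(x)=\begin{bmatrix}x^\top\\ I-\theta(x)\theta(x)^\top\end{bmatrix}
\]
is bounded and $\varrho$-Lipschitz on bounded sets, and
\begin{equation}\label{grad}
\frac{\nabla\phi_i(x)}{\nm{x}}=\frac{\phi_i(x)}{\nm{x}^2}\Big[2\theta(x)+2\lambda D(x)^\top\big(\iota(x)-\iota(z_i)\big)\Big].
\end{equation}

\begin{lemma}\label{l5}
There is $W^\circ\in(\Delta\mathbb{N})^N$ that is error-free on all of $\Lambda$ and satisfies $W_i^\circ\le C$ and
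\begin{equation}\label{upper}
V_{W^\circ}(x)\le(1+C\varepsilon)\tilde V(x)\le C\nm{x}^2\qquad(x\in\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Construction.}
For $x\in\Lambda$ define
\begin{gather*}
G^\lambda(x)=\inf_{y\in\Lambda}\big[G(y)+\lambda\varrho(x,y)^2\big]\le G(x),\\
G_i=\inf\{G(y):y\in\Lambda,\ \varrho(y,z_i)\le\lambda^{-5}\},\qquad A_i(x)=G_i+\lambda\varrho(x,z_i)^2 .
\end{gather*}
Since $\varrho$ is bounded on $\Lambda$, moving $y$ by $\lambda^{-5}$ changes $\lambda\varrho(x,y)^2$ by $O(\lambda^{-4})$. Assumption~\ref{a3} thus gives $\min_iA_i=G^\lambda+O(\Delta)$.

Let $\mu=c_*\varepsilon$, where $c_*$ is a large constant, and take $\lambda$ so large that $\mu\le1/2$. The constants in this proof do not depend on $c_*$, except in the final bound \eqref{upper}. Let $W_i^\circ$ be the least multiple of $\Delta$ that is at least $e^{G_i+\mu}$. By \eqref{G}, $W_i^\circ\le C$ and
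\begin{equation}\label{round}
\log\big(W_i^\circ\phi_i(x)/\nm{x}^2\big)=\mu+A_i(x)+O(\Delta).
\end{equation}
Minimizing over $i$ gives $V_{W^\circ}\le e^{\mu+C\Delta}\tilde V$. This yields \eqref{upper} once $c_*$ is fixed.

Now suppose that \eqref{gate} holds for $W^\circ$, a unit $i$, and a point $x\in\Lambda$. We must show that \eqref{viol} fails. By \eqref{gate} and \eqref{round},
\begin{equation}\label{act}
A_i(x)=G^\lambda(x)+O(\Delta).
\end{equation}

\emph{Step 2: A nearby contact point.}
Choose $y_i\in\Lambda$ with $\varrho(y_i,z_i)\le\lambda^{-5}$ and $G(y_i)\le G_i+\Delta$. Then choose $\vartheta\in(0,\Delta]$ with $\vartheta\log(b_{2M}/\nm{y_i})\le\Delta$. The function
\[
\Xi(y)=G(y)+\lambda\varrho(x,y)^2+\lambda\varrho(y,z_i)^2+\vartheta\log(b_{2M}/\nm{y})
\]
is continuous on $\Lambda$ and tends to infinity as $y\to0$. It therefore has a minimizer $y\in\Lambda$. By \eqref{act}, $\Xi(y)\le\Xi(y_i)\le G^\lambda(x)+C\Delta$. The first two terms of $\Xi(y)$ sum to at least $G^\lambda(x)$, and the last two are nonnegative. Hence
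\begin{equation}\label{near}
\varrho(y,z_i)\le C\lambda^{-2},\qquad G(y)+\lambda\varrho(x,y)^2=G^\lambda(x)+O(\Delta).
\end{equation}
In particular $\lambda\varrho(x,y)^2\le G(x)-G(y)+C\Delta$. Using the two bounds of \eqref{G} in turn, we get
\begin{equation}\label{xy}
\varrho(x,y)\le C\lambda^{-1/2}\le C\varepsilon,\qquad\lambda\varrho(x,y)^2\le C\varepsilon .
\end{equation}
By \eqref{round}--\eqref{xy},
\begin{equation}\label{mup}
W_i^\circ\phi_i(x)=\nm{x}^2e^{G(y)+\mu'}\quad\text{with}\quad|\mu'-\mu|\le C\varepsilon .
\end{equation}
For large $c_*$ this gives $\mu/2\le\mu'\le1$. By \eqref{gate}, \eqref{xy} and \eqref{mup},
\[
\tilde V(y)=\nm{y}^2e^{G(y)}\le\nm{x}^2e^{G(y)}+C\varepsilon\le(1+\Delta)M+C\varepsilon<2M .
\]
So $y$ is an interior point of $\Lambda$, and $\tilde V=V^*$ near $y$.

\emph{Step 3: Transfer of the Isaacs inequality.}
The function $G-\Xi$ is smooth near $y$. So is
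\[
\psi(y')=\nm{y'}^2\exp\big(G(y')-\Xi(y')+\Xi(y)\big).
\]
We have $\psi\le V^*$ near $y$, with equality at $y$. Lemma~\ref{l2} gives $\bar H(y,P')\le0$, where
\[
P'=\frac{\nabla\psi(y)}{\nm{y}}=e^{G(y)}\Big[(2+\vartheta)\theta(y)+2\lambda D(y)^\top\big(\iota(x)-\iota(y)\big)+2\lambda D(y)^\top\big(\iota(z_i)-\iota(y)\big)\Big].
\]
By \eqref{grad} and \eqref{mup}, $W_i^\circ\nabla\phi_i(x)/\nm{x}=e^{\mu'}P$, where
\[
P=e^{G(y)}\Big[2\theta(x)+2\lambda D(x)^\top\big(\iota(x)-\iota(y)\big)+2\lambda D(x)^\top\big(\iota(y)-\iota(z_i)\big)\Big].
\]
Compare these expressions term by term. By \eqref{near} and \eqref{xy},
\begin{align*}
\nm{P-P'}&\le C\big(\varrho(x,y)+\vartheta+\lambda\varrho(x,y)^2+\lambda\varrho(y,z_i)\big)\le C\varepsilon,\\
(1+\nm{P'})\varrho(x,y)&\le C\big(1+\lambda\varrho(x,y)\big)\varrho(x,y)\le C\varepsilon .
\end{align*}
Since $\mu'\ge c_*\varepsilon/2$, we can fix $c_*$ so large that Lemma~\ref{l4}(a) applies with $\mu'$. It gives
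\[
\bar H(x,e^{\mu'}P)\le-q\mu'/4\le-qc_*\varepsilon/8\le-1/\lambda .
\]
Thus \eqref{viol} fails.
\end{proof}

\subsection{Decrease over one sampling period}
\begin{lemma}\label{l6}
Let $0\le W\le W^\circ$, $x_0\in\Lambda$, and $u=\hat u_W(x_0)$. Then $\nm{u}\le C\lambda\nm{x_0}$. Suppose also that $V_W(x_0)\le M$, and that $W$ is error-free at some $z\in\Lambda$ with $\varrho(z,x_0)\le\lambda^{-5}$. Then every trajectory from $x_0$ with the constant input $u$ satisfies
\[
\nm{x(t)-x_0}\le\nm{x_0}/2,\qquad V_W(x(t))+\int_0^tr\le V_W(x_0)\qquad(0\le t\le\tau).
\]
\end{lemma}
\begin{proof}
Let $i=i(x_0)$, $E_j(x)=W_j\phi_j(x)/\nm{x}^2$, and $P(x)=W_i\nabla\phi_i(x)/\nm{x}$. By \eqref{upper}, $E_i(x_0)\le C$. For all $j$ and all $x,y\in\Omega_{3M}\setminus\{0\}$,
\begin{equation}\label{ratio}
E_j(x)\le e^{C\lambda\varrho(x,y)}E_j(y).
\end{equation}
For such $x$ with $\varrho(x,x_0)\le1/\lambda$, \eqref{ratio} and \eqref{grad} give
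\begin{equation}\label{loc}
|E_i(x)-E_i(x_0)|\le C\lambda\varrho(x,x_0),\qquad\nm{P(x)}\le C\lambda,\qquad\nm{P(x)-P(x_0)}\le C\lambda^2\varrho(x,x_0).
\end{equation}
The bound on $u$ follows, since $|\tanh t|\le|t|$.

By \eqref{ratio} and \eqref{loc}, we have $W_i\phi_i(z)\le e^{C\lambda^{-4}}V_W(z)$ and $W_i\phi_i(z)\le M+C\lambda^{-4}$. Since $\Delta=\lambda^{-3}$, unit $i$ satisfies \eqref{gate} at $z$. It is not in error there, so $\bar H(z,P(z))\le-1/\lambda$. Lemma~\ref{l4}(b) and \eqref{loc} now give
\begin{equation}\label{H0}
\bar H(x_0,P(x_0))\le-\lambda^{-1}+C\lambda^{-2}.
\end{equation}

On $\Omega_{3M}$ we have $\nm{F(x,u,w)}\le C(\nm{x}+\lambda\nm{x_0})$. Since $\tau\le\lambda^{-6}$, the trajectory stays in $\Omega_{3M}$ on $[0,\tau]$, with $\nm{x(t)-x_0}\le C\lambda^{-5}\nm{x_0}$. By \eqref{metric}, $\varrho(x(t),x_0)\le C\lambda^{-5}$.

Along this trajectory, both $W_i\nabla\phi_i$ and $F$ have norm at most $C\lambda\nm{x_0}$. Replacing $x(t)$ by $x_0$ changes $W_i\nabla\phi_i$ by $O(\lambda^{-3}\nm{x_0})$. It changes $F(\cdot,u,w(t))$ by $O(\lambda^{-5}\nm{x_0})$, and $\cL$ by $O(\lambda^{-5}\nm{x_0}^2)$. The input $u$ attains the minimum in \eqref{H} at $(x_0,W_i\nabla\phi_i(x_0))$. Hence, by \eqref{H0}, almost everywhere
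\[
\frac d{dt}W_i\phi_i(x(t))+r(x(t),u)\le\big(\bar H(x_0,P(x_0))+C\lambda^{-2}\big)\nm{x_0}^2\le0 .
\]
Integrate, and use $V_W\le W_i\phi_i$ with equality at $x_0$.
\end{proof}

\subsection{Completion of the proof}
Set $\sigma=\alpha/2$, so that $\varepsilon=\lambda^{-\sigma}$.

\emph{Termination.}
By Lemma~\ref{l5} and Theorem~\ref{t2}(a), $\hat W\le W^\circ$ at all times. After at most $CN\lambda^3$ steps, the weights are frozen at a vector $W\le W^\circ$ that is error-free on $\mathfrak{B}$. If $x(0)=0$, then $x$ and $u$ vanish identically, so assume $x(0)\ne0$.

\emph{After learning.}
Let $t_0$ be a sampling instant at which the weights are frozen and
\begin{equation}\label{start}
x(t_0)\in\Omega_M\setminus\{0\},\qquad V_W(x(t_0))\le M .
\end{equation}
We claim that
\begin{equation}\label{diss}
x(t)\in\Lambda,\qquad V_W(x(t))+\int_{t_0}^tr\le V_W(x(t_0))\qquad(t\ge t_0).
\end{equation}
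Suppose that this holds up to a sampling instant. Assumption~\ref{a3} and Lemma~\ref{l6} extend the inequality over the next period and keep the state nonzero. The cost accrued since $t_0$ is then at most $M$, so Lemma~\ref{l1}(a) keeps the state in $\Omega_{2M}$. This proves \eqref{diss} by induction.

Let $I(t)=\int_t^\infty r$, and let $t'$ be the last sampling instant not after $t\ge t_0$. Summing the inequality of Lemma~\ref{l6} from $t'$ on and using \eqref{upper}, we get almost everywhere
\[
I(t)\le V_W(x(t'))\le C\nm{x(t')}^2\le4C\nm{x(t)}^2\le-(4C/q)\dot I(t).
\]
So $I(t)\le e^{-2\eta(t-t_0)}I(t_0)$ for some $\eta>0$ independent of $\lambda$. Lemma~\ref{l1}(b) and the input bound of Lemma~\ref{l6} give
\begin{equation}\label{expo}
\nm{x(t)}+\lambda^{-1}\nm{u(t)}\le Ce^{-\eta(t-t_0)}\nm{x(t_0)}\qquad(t\ge t_0).
\end{equation}

For large $\lambda$, every point of $K\setminus\{0\}$ satisfies \eqref{start}, by Lemma~\ref{l1}(b), \eqref{upper}, and $M>\sup_KV^*$. The frozen policy is a strategy, so \eqref{diss} gives $V^*\le V_W$ on $K$. Together with \eqref{upper}, this proves (i). Taking $t_0=0$ also proves (ii)--(iv) when the replay is completed in advance.

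\emph{During learning.}
Let $t_0$ be the first sampling instant after the weights are frozen. Then $t_0\le CN\lambda^3/\gamma+\tau\le C\lambda^{-4}$. As long as $x(t)\in\Omega_{2M}$ and $\nm{x(t)-x(0)}\le\nm{x(0)}/2$, Lemma~\ref{l6} gives $\nm{u}+\nm{\dot x}\le C\lambda\nm{x(0)}$. Hence, during that time and for $t\le t_0$,
\begin{equation}\label{drift}
\nm{x(t)-x(0)}\le C\lambda^{-3}\nm{x(0)}.
\end{equation}
The set $K\subset\Omega_M$ lies in the interior of $\Omega_{2M}$. So neither condition can fail before $t_0$, and \eqref{drift} holds on $[0,t_0]$. By \eqref{Wb}, \eqref{Lb} and Lemma~\ref{l1}(b),
\begin{equation}\label{lcost}
\int_0^{t_0}r\le C\lambda^2t_0\nm{x(0)}^2\le C\lambda^{-2}V^*(x(0)).
\end{equation}
By \eqref{drift}, \eqref{metric}, \eqref{G} and \eqref{upper}, both $\tilde V(x(t_0))$ and $V_W(x(t_0))$ are at most $(1+C\varepsilon)V^*(x(0))$. For large $\lambda$ this is at most $M$, so \eqref{start} holds.

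Now (ii) follows from \eqref{drift}, \eqref{diss} and $|\tanh|<1$. Statement (iii) follows from \eqref{expo} and the bounds on $[0,t_0]$. Statement (iv) follows by adding \eqref{lcost} to \eqref{diss}. \hfill$\square$

\begin{proof}[Proof of Corollary~\ref{c2}]
By Lemma~\ref{l5} and Theorem~\ref{t2}(a), $\hat W\le W^\circ$ at all times, and the weights change in at most $CN\lambda^3$ episodes. In any other episode, they are error-free at every sampled state that lies in $\Lambda$. A nonzero initial state satisfies \eqref{start}. The induction that proves \eqref{diss} therefore applies throughout the episode, with $z=x_0$ in Lemma~\ref{l6}. The cost bound follows from \eqref{upper}.
\end{proof}

\section{Proof of Corollary \ref{c1}}\label{appC}
We add a pseudo control that acts only near the origin. We may assume $\mathbb{B}_{\bar b}\subset K$. Let $0<\rho<\bar b/6$ be small, and define
\[
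\chi(s)=\min\{1,\max\{0,2-s\}\},\qquad\chi_1(x)=\chi(2\nm{x}/\rho),\qquad\chi_2(x)=\chi(\nm{x}/\rho).
\]
The auxiliary system is
\[
\dot x=(1-\chi_1)(f+d_Mkw)+gu+\chi_2v,\qquad v\in[-\beta,\beta]^n .
\]
Replace $\cL_0$ by $(1-\chi_1)\cL_0+\chi_1q\nm{x}^2$, and penalize $v$ as in \eqref{pen} with unit weights. These data satisfy Assumptions~\ref{a1}--\ref{a2}. Let $V_\rho^*$ be their value function.

Choose $L$ such that $\nm{f+d_Mkw}\le L\nm{x}$ on $\mathbb{B}_{\bar b}$. For small $\rho$, the input $u=0$, $v=-(L+1)x$ is admissible on $\mathbb{B}_\rho$, and it gives $\nm{x(t)}\le e^{-t}\nm{x(0)}$. Its cost is at most $C\nm{x(0)}$ on $\mathbb{B}_\rho$ and at most $C\nm{x(0)}^2$ on $\mathbb{B}_{\rho/2}$, with $C$ independent of $\rho$.

Outside $\mathbb{B}_\rho$, the auxiliary problem with $v=0$ is the original one, and every trajectory of finite cost reaches $\mathbb{B}_\rho$. Hence $V_\rho^*\le V^*+C\rho$, and $V_\rho^*$ satisfies a bound of the form \eqref{growth} on $K$. The offline case of Theorem~\ref{t3} gives a policy $(\hat u,\hat v)$ whose cost on $K$ is at most $2V_\rho^*$. Take $\tau$ so small that also $c_F(1+\bar b)\tau\le\rho$, and apply $\hat u$ alone to \eqref{sys}.

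From any sampling instant at which the state is in $K$, the plant follows an auxiliary closed-loop trajectory until it reaches $\mathbb{B}_{2\rho}$. It therefore reaches $\mathbb{B}_{2\rho}$ within a uniform time, and stays in a fixed compact subset of $\X$ until then. After each visit to $\mathbb{B}_{2\rho}$, it stays in $\mathbb{B}_{3\rho}$ until the next sampling instant.

From that instant to the next visit, the cost is at most $2\sup_{\mathbb{B}_{3\rho}}V^*+C\rho$, which tends to zero with $\rho$. On the other hand, passing from $\nm{x}=\bar b/2$ to $\nm{x}=\bar b$ costs at least $q\bar b^3/(8c_F(1+\bar b))$. So for small $\rho$, the state never leaves $\mathbb{B}_{\bar b}$ after its first visit to $\mathbb{B}_{2\rho}$. \hfill$\square$

\end{document}
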